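\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cc}{\mathfrak c}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\BP}{\mathcal F_{\mathrm{BP}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dn}{{\downarrow}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
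\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Kadec Spaces without Directionally Fine Renormings]
{Kadec Spaces without Directionally Fine Bishop--Phelps Renormings:\\
Scales, Rotundity, and Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
García-Castaño and Melguizo-Padial showed that the Bishop--Phelps cones of a
Banach space form a directionally fine family exactly when the norm is rotund
and Kadec. We show that, without completeness, this criterion fails at every
scale and under every renorming. We construct an incomplete Baire normed space
which is uniformly rotund in every direction and asymptotically uniformly
convex, hence rotund and Kadec, with the following property: for every
equivalent norm and every $\varepsilon\in(0,1)$, some unit vector $u$ belongs
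to no Bishop--Phelps cone contained in $\cone B(u,\varepsilon)$. In particular,
Troyanski's theorem on locally uniformly rotund renorming of rotund Kadec
Banach spaces does not extend to normed spaces.

The example has codimension $2^{\aleph_0}$ in its completion, and this is
optimal: a rotund Kadec space of smaller codimension in its completion always
has an equivalent locally uniformly rotund norm. The construction also yields a
nonseparable Banach space which is asymptotically uniformly convex of power
type~$2$, has no equivalent rotund norm, and exhibits the same failure at every
scale.
\end{abstract}

\maketitle

\section{Introduction}

A Bishop--Phelps cone is determined by one functional and one number, which
makes it a convenient tool in nonlinear separation and scalarization.
García-Castaño and Melguizo-Padial \cite{GM} recently identified a local
property of cone families that leads to finite separation and approximation
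theorems; see also \cite{GM2}. A family of closed cones in a normed space is
\emph{directionally fine} if, for each unit vector $u$ and each scale
$\varepsilon\in(0,1)$, one of its members is a neighborhood of $u$ contained in
$\cone B(u,\varepsilon)$. By \cite[Theorem~4.1]{GM}, the Bishop--Phelps family
is directionally fine if and only if the norm has property~$(G)$, that is, all
unit vectors are denting points of the unit ball. In a Banach space, a theorem
of Lin, Lin and Troyanski \cite{LLT86,LLT88} turns this into a simple criterion:
the norm must be rotund and Kadec. The role of Kadec-type renormings is raised
as a question at the end of \cite{GM}.

For Banach spaces, the basic renorming result is due to Troyanski
\cite{Troyanski85}; see also \cite{Raja}. It states that a Banach space with a
rotund Kadec norm has an equivalent locally uniformly rotund (LUR) norm. The
theory in \cite{GM}, however, is set in arbitrary normed spaces. It is known
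that the Lin--Lin--Troyanski argument needs completeness \cite{LLT88,LLT89}. A
failure of $(G)$ for one particular norm may nevertheless be harmless: in a
separable space, for instance, it disappears after an LUR renorming.

Two improvements of the criterion are therefore conceivable. Rotundity and the
Kadec property might give a directionally fine Bishop--Phelps family in every
normed space, once a change of norm is allowed. Alternatively, a uniform Kadec
property might do so in Banach spaces without any rotundity. In either case one
could settle for cones of a single fixed scale $\varepsilon<1$. The purpose of
this paper is to rule out all these possibilities, and to determine exactly how
much completeness, measured by codimension, is needed.

Both of our examples have the following property.
\begin{equation}\tag{W}\label{eq:W}
\parbox{0.82\textwidth}{For every equivalent norm and every
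$\varepsilon\in(0,1)$, there is a unit vector $u$ such that no Bishop--Phelps
cone $C$ satisfies $u\in C\subset\cone B(u,\varepsilon)$.}
\end{equation}
Here the cones and balls are those of the new norm, and $u$ may depend on the
norm and on $\varepsilon$. Thus even a single ray may have no outer
approximation by Bishop--Phelps cones, however coarse the prescribed scale.

The first example is a nonseparable Banach space $Z$ whose modulus of
asymptotic uniform convexity satisfies
\[
\overline\delta_Z(t)\geq\sqrt{1+t^2/8}-1 .
\]
This is a uniform Kadec property of the same power type as that of Hilbert
space. Yet $Z$ satisfies \eqref{eq:W} and has no equivalent rotund norm
(Theorem~\ref{thm:banach}).

The second example is an incomplete Baire normed space $X$ with the same
estimate for the modulus. It is also uniformly rotund in every direction, and
it still satisfies \eqref{eq:W} (Theorem~\ref{thm:main}). In particular,
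Troyanski's theorem is false for normed spaces.

This space has codimension $\cc=2^{\aleph_0}$ in its completion $\widehat X$,
and no smaller codimension is possible (Theorem~\ref{thm:positive}). For rotund
Kadec spaces $X$, the behavior of the Bishop--Phelps family is thus as follows,
the first line being the known one:
\[
\begin{aligned}
\dim\widehat X/X=0:&\quad\text{directionally fine in the given norm},\\
\dim\widehat X/X<\cc:&\quad\text{directionally fine in some equivalent norm},\\
\dim\widehat X/X=\cc:&\quad\text{property \eqref{eq:W} can occur}.
\end{aligned}
\]

The closest earlier work is that of Haydon \cite{Haydon}. He showed that the
space $C_0(T)$ on the full dyadic tree of height $\omega_1$ has an equivalent
Kadec norm but no equivalent rotund norm. We use the same tree, and
Lemma~\ref{lem:stabilization} adapts his method of stabilizing a monotone
function and averaging over a dyadic subtree. What is added here is the uniform
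Kadec estimate, the failure at every scale, and the passage to a space which is
itself rotund. Extreme flatness of every equivalent norm is known for
$\ell_\infty(\Gamma)$, $\Gamma$ uncountable, by a theorem of Partington
\cite{Partington}, but that space has no Kadec norm. Girardi \cite{Girardi}
showed, with the predual of the James tree space, that asymptotic uniform
convexity does not imply the Radon--Nikodým property; that space is separable
and hence LUR renormable. We know of no earlier asymptotically uniformly convex
space without a rotund renorming, and of no earlier rotund Kadec normed space
without an LUR renorming. On the positive side, Kadec Banach spaces with the
Krein--Milman property are LUR renormable \cite{MOTV}, and so are Banach spaces
whose unit vectors are all quasi-denting \cite{Troyanski94,GOOT}. Our
codimension theorem belongs to the latter circle of ideas.

The norm of $Z$ is a supremum of Lipschitz-free seminorms, associated with
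ultrametrics on the finite powers of the tree. A gluing lemma for Lipschitz
functions gives the Kadec estimate with a constant independent of the power.
The powers then allow a gain at one scale to be iterated, in the spirit of
James's non-distortion argument \cite{James}, until it contradicts a lower
estimate for the norm. This argument is insensitive to a separable summand,
which we use to make the space rotund.

Section~2 relates Bishop--Phelps cones to the size of slices. Section~3
constructs $Z$ and proves the Kadec estimate. Section~4 establishes
\eqref{eq:W} for both examples, and Section~5 treats spaces of small
codimension in their completion.

\section{Slices, Cones, and the Kadec Property}

We fix the notation and reduce \eqref{eq:W} and the Kadec property to two
metric estimates.

All spaces are real. For a normed space $X$, we write $B_X$, $S_X$, $X^*$ and
$\widehat X$ for its closed unit ball, unit sphere, dual and completion. We put
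$B(u,\varepsilon):=u+\varepsilon B_X$ and $\cone A:=\{ta:t\geq0,\ a\in A\}$.
Dimension always means algebraic dimension. As in \cite{GM}, the Bishop--Phelps
family $\BP$ consists of the cones
\[
C(f,\alpha):=\{x\in X:f(x)\geq\alpha\|x\|\},\qquad f\in S_{X^*},\quad0<\alpha<1 .
\]

The norm is \emph{rotund} if $S_X$ contains no nontrivial segment, and
\emph{Kadec} if the weak and norm topologies agree on $S_X$. It is \emph{LUR}
if $x,x_n\in S_X$ and $\|x+x_n\|\to2$ imply $x_n\to x$. It is \emph{uniformly
rotund in every direction} if, for each $v\neq0$, the conditions
$x_n,y_n\in S_X$, $x_n-y_n\in\R v$ and $\|x_n+y_n\|\to2$ imply $x_n-y_n\to0$.
For an LUR norm, $\BP$ is directionally fine \cite[Remark~4.2]{GM}. Hence a
space satisfying \eqref{eq:W} has no equivalent LUR norm.

\begin{definition}
For $u\in S_X$, set
\[
\Delta(u):=\inf_{\substack{f\in X^*,\ \lambda\in\R\\ f(u)>\lambda}}\
\sup\{\|u-x\|:x\in S_X,\ f(x)>\lambda\}.
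\]
\end{definition}

Clearly $0\leq\Delta(u)\leq2$. Denting points have $\Delta(u)=0$, whereas
points with $\Delta(u)=2$ are $\Delta$-points in the sense of \cite{AHLP}.

\begin{lemma}\label{lem:cones}
Let $u\in S_X$ and $\varepsilon\in(0,1)$ satisfy $\Delta(u)>1+\varepsilon$.
Then no $C\in\BP$ satisfies $u\in C\subset\cone B(u,\varepsilon)$.
\end{lemma}

\begin{proof}
Let $u\in C(f,\alpha)$ and choose $e\in S_X$ with $f(e)>\alpha$. The number
$\lambda:=\alpha-\varepsilon(f(e)-\alpha)$ is smaller than $f(u)$, so there is
$x\in S_X$ with $f(x)>\lambda$ and $\|u-x\|>1+\varepsilon$. Then
$f(x+\varepsilon e)>\alpha(1+\varepsilon)$, whence
$x+\varepsilon e\in C(f,\alpha)$.

Take $g\in S_{X^*}$ with $g(u-x)>1+\varepsilon$. Then $g(u)>\varepsilon$ and
$g(x)<-\varepsilon$. Thus $g\geq0$ on $\cone B(u,\varepsilon)$, while
$g(x+\varepsilon e)<0$.
\end{proof}

\begin{remark}
For such $u$ and $\varepsilon$, the ray $L=\cone\{u\}$ has conic neighborhood
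$L_\varepsilon=\cone B(u,\varepsilon)$. No union $D$ of Bishop--Phelps cones,
finite or not, satisfies $L\subset D\subset L_\varepsilon$. Moreover, the
closed cone $K:=\overline{X\setminus L_\varepsilon}$ misses $u$, but every
Bishop--Phelps cone containing $u$ meets $K\setminus\{0\}$. Hence the
separation and approximation conclusions of \cite[Corollaries~4.3 and~4.4]{GM}
fail already for one ray.
\end{remark}

For an infinite-dimensional normed space $X$, the modulus of asymptotic uniform
convexity is
\[
\overline\delta_X(t):=\inf_{x\in S_X}\sup_Y\inf_{y\in S_Y}\|x+ty\|-1,
\]
where $Y$ ranges over the closed subspaces of finite codimension. The space is
\emph{asymptotically uniformly convex} if $\overline\delta_X(t)>0$ for all
$t>0$. We shall use the following standard observation.

\begin{lemma}\label{lem:kadec}
Let $V$ be a Banach space. Suppose that, for each $x$ in a dense subspace
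$V_0$, there is a closed subspace $Y_x\subset V$ of finite codimension such that
\begin{equation}\label{eq:auc}
\|x+y\|^2\geq\|x\|^2+\tfrac18\|y\|^2,\qquad\forall y\in Y_x .
\end{equation}
Then every infinite-dimensional subspace $X\subset V$, closed or not, is Kadec
and satisfies $\overline\delta_X(t)\geq\sqrt{1+t^2/8}-1$.
\end{lemma}

\begin{proof}
Given $x\in S_X$ and $\eta>0$, take a unit vector $x'\in V_0$ with
$\|x-x'\|<\eta$ and put $Y:=X\cap Y_{x'}$. Then
\[
\|x+y\|\geq(1+\|y\|^2/8)^{1/2}-\eta,\qquad\forall y\in Y,
\]
which gives the estimate for the modulus. Let $Q$ be a bounded finite-rank
projection on $X$ with kernel $Y$. If a net $(x_i)\subset S_X$ converges weakly
to $x$, then $\|Q(x_i-x)\|\to0$. Applying the inequality to $y=(I-Q)(x_i-x)$
gives $\limsup\|x_i-x\|^2\leq8((1+\eta)^2-1)$. Since $\eta$ is arbitrary,
$x_i\to x$ in norm.
\end{proof}

\section{An Asymptotically Uniformly Convex Tree Space}

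In this section we define the Banach space $Z$ and prove that it satisfies
\eqref{eq:auc}.

\subsection{Weights and Ultrametrics}

Let $T$ be the set of all $\{0,1\}$-valued sequences whose length is a
countable ordinal. We write $s\preceq t$ if $s$ is an initial segment of $t$,
$s\wedge t$ for the longest common initial segment, and $\varnothing$ for the
root. For $\sigma\in\Sigma_n:=\{0,1\}^n$, the concatenation of $t$ and $\sigma$
is denoted by $t\sigma$. On $T^k$, order and concatenation are understood
coordinatewise. The set $T$ has cardinality $\cc$, and every increasing
sequence in $T^k$ has an upper bound.

\begin{definition}
A \emph{weight} is a nonincreasing function $\rho:T\to[0,+\infty)$ such that
\[
\nu(\rho):=\sup\Bigl\{\Bigl(\sum_{t\in\Gamma}\rho(t)^2\Bigr)^{1/2}:
\Gamma\subset T\text{ a finite antichain}\Bigr\}<+\infty .
\]
\end{definition}

Weights satisfy $\rho\leq\rho(\varnothing)\leq\nu(\rho)$ and
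$\nu(\max\{\rho,\rho'\})^2\leq\nu(\rho)^2+\nu(\rho')^2$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:CS}
2^{-n}\sum_{\sigma\in\Sigma_n}\rho(t\sigma)\leq2^{-n/2}\nu(\rho),
\qquad\forall t\in T .
\end{equation}
For a finite set $A\subset T$, let $\dn A$ be the set of initial segments of
members of $A$. Its indicator function is a weight, and
$\nu(\one_{\dn A})^2\leq|A|$.

For $s,t\in T$, put $d_\rho(s,t):=\rho(s\wedge t)$ if $s\neq t$, and
$d_\rho(t,t):=0$. Let $M$ be the disjoint union of the powers $T^k$, $k\geq0$,
and let $*$ be the only point of $T^0$. For $\bs,\bt\in M$, set
\[
d_\rho(\bs,\bt):=
\begin{cases}
\max_j d_\rho(s_j,t_j)&\text{if $\bs$ and $\bt$ lie in the same power},\\
\rho(\varnothing)&\text{otherwise},
\end{cases}
\]
with $d_\rho(*,*)=0$. For any $r,s,t\in T$, the shorter of $r\wedge s$ and
$s\wedge t$ is an initial segment of $r\wedge t$. It follows that $d_\rho$ is a
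pseudometric on $M$, bounded by $\rho(\varnothing)$, which satisfies the
ultrametric inequality. Define
\[
\Lip(\rho):=\{\varphi:M\to\R:\ \varphi(*)=0,\
|\varphi(\bs)-\varphi(\bt)|\leq d_\rho(\bs,\bt)\ \forall\bs,\bt\in M\}.
\]

\begin{definition}
Let $Z_0$ be the vector space with basis
$(\delta_\bt)_{\bt\in M\setminus\{*\}}$, paired with functions on $M$ by
$\langle\delta_\bt,\varphi\rangle:=\varphi(\bt)$. The space $Z$ is the
completion of $Z_0$ under
\begin{equation}\label{eq:norm}
\|z\|:=\sup\{\langle z,\varphi\rangle:\varphi\in\Lip(\rho),\ \nu(\rho)\leq1\}.
\end{equation}
\end{definition}

We have $\|\delta_\bt\|\leq1$. If $A$ is the set of coordinates of $\bt\neq*$,
then $\one_{\{\bt\}}\in\Lip(\one_{\dn A})$, so \eqref{eq:norm} is indeed a
norm. Each $\varphi\in\Lip(\rho)$ defines a functional on $Z$ of norm at most
$\nu(\rho)$, and \eqref{eq:norm} remains valid on $Z$. Since
$|Z|=\cc^{\aleph_0}=\cc$, the dimension of $Z$ is $\cc$.

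\subsection{Finite Partitions and Gluing}

The subspaces required in \eqref{eq:auc} will come from finite partitions of
$M$. The point of the next lemma is that one partition serves all weights.

\begin{lemma}\label{lem:partition}
Every finite subset of $M$ is contained in a finite set $E\ni*$ for which there
is a partition of $M$ into finitely many cells with the following properties.
\begin{enumerate}
\item[\rm(i)] Each point of $E$ forms a cell by itself.
\item[\rm(ii)] There is a weight $\rho_0$ such that $\one_P\in\Lip(\rho_0)$ for
every cell $P\neq\{*\}$.
\item[\rm(iii)] There is a map $\pi:M\to E$, constant on cells and equal to the
identity on $E$, such that $d_\rho(\pi\bs,\pi\bt)\leq d_\rho(\bs,\bt)$ for all
$\bs,\bt\in M$ and all weights $\rho$.
\item[\rm(iv)] For each weight $\rho$ there is a weight $\rho^\#\geq\rho$ with
$\nu(\rho^\#)^2\leq2\nu(\rho)^2$ such that $d_{\rho^\#}(\ba,\cdot)$ is constant
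on cells for every $\ba\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a nonempty finite set $A\subset T$ and $k_0\in\N$ so that
$E:=\bigcup_{0\leq k\leq k_0}A^k$ contains the given set. For $t\in T$, let
$A_t:=\{a\in A:t\preceq a\}$, and let $e(t)$ be the longest of the nodes
$t\wedge a$, $a\in A$. Thus $e(t)$ is the longest initial segment of $t$ in
$\dn A$. If $t\in\dn A$, let $t^-$ be the shortest $s\preceq t$ with $A_s=A_t$.
If $t\notin\dn A$, put $t^-:=t$.

Divide $T$ into finitely many classes: each point of $A$ is a class, and
$s,t\notin A$ are in the same class when $A_{e(s)}=A_{e(t)}$. We need two facts.
\begin{enumerate}
\item[(a)] If $s,t$ lie in different classes, then $s\wedge t\in\dn A$.
\item[(b)] If $s,t\notin A$ lie in the same class and $a\in A$, then
$(a\wedge s)^-=(a\wedge t)^-$.
\end{enumerate}
For (a), if $s\wedge t\notin\dn A$, then $s,t\notin A$ and
$e(s)=e(s\wedge t)=e(t)$. For (b), put $G:=A_{e(s)}=A_{e(t)}$. If $a\in G$,
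then $a\wedge s=e(s)$ and $a\wedge t=e(t)$, so both sides equal the shortest
$r\preceq a$ with $A_r=G$. If $a\notin G$, pick $b\in G$. Then $a\wedge s$ is
strictly shorter than $b\wedge s=e(s)$, which forces $a\wedge s=a\wedge b$.
Likewise $a\wedge t=a\wedge b$.

The cells of $M$ are the products of classes in $T^k$, $0\leq k\leq k_0$,
together with the single cell $P_\infty:=\bigcup_{k>k_0}T^k$. Property (i) is
clear. By (a), points of different cells are at distance $1$ for the weight
$\rho_0:=\one_{\dn A}$, which gives (ii).

For (iii), fix an enumeration of $A$. Put $\pi_0(t):=t$ for $t\in A$, and
otherwise let $\pi_0(t)$ be the first element of $A_{e(t)}$. Then $\pi_0$ is
constant on classes and $e(t)\preceq\pi_0(t)$. If $s,t$ lie in different
classes, (a) shows that $s\wedge t$ precedes both $e(s)$ and $e(t)$, and hence
precedes $\pi_0(s)\wedge\pi_0(t)$. Thus $\pi_0$ is nonexpansive for every
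$d_\rho$. Let $\pi$ act coordinatewise by $\pi_0$ outside $P_\infty$, and put
$\pi:=*$ on $P_\infty$. Since points of different powers are at the maximal
distance $\rho(\varnothing)$, (iii) follows.

For (iv), set $\rho^\#(t):=\rho(t^-)\geq\rho(t)$. If $s\preceq t$, then either
$s\preceq t^-$, or $t\in\dn A$ and $A_s=A_t$. In both cases $s^-\preceq t^-$,
so $\rho^\#$ is nonincreasing. Let $\Gamma$ be a finite antichain. The sets
$A_{t^-}=A_t$, $t\in\Gamma\cap\dn A$, are nonempty and pairwise disjoint, so
the corresponding nodes $t^-$ are pairwise incomparable. Summing separately
over $\Gamma\cap\dn A$ and $\Gamma\setminus\dn A$ gives
$\nu(\rho^\#)^2\leq2\nu(\rho)^2$. Finally, let $\ba\in E\cap T^k$. By (b),
$d_{\rho^\#}(\ba,\cdot)$ is constant on each cell contained in $T^k$, and it
equals $\rho^\#(\varnothing)$ on all other cells.
\end{proof}

We now combine the values of one Lipschitz function on $E$ with the increments
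of another inside the cells. The proof is a shortest-path variant of the usual
infimum formula for Lipschitz extensions.

\begin{lemma}\label{lem:gluing}
Let $E$ and the cells be as in Lemma~\ref{lem:partition}, and let
$\varphi\in\Lip(\rho_1)$ and $\psi\in\Lip(\rho_2)$. Put
$\rho:=\max\{\rho_1,2\rho_2^\#\}$. Then there is $\chi\in\Lip(\rho)$ such that
$\chi=\varphi$ on $E$ and $\chi-\psi$ is constant on each cell.
\end{lemma}

\begin{proof}
Write $d:=d_{\rho_1}$, $d':=d_{\rho_2^\#}$ and $D:=d_\rho$. Then
$D\geq\max\{d,2d'\}$, and $\psi$ is $1$-Lipschitz for $d'$. A \emph{path to}
$\bb\in M$ is a sequence $\bp_0,\bq_1,\bp_1,\ldots,\bq_n,\bp_n$, $n\geq1$, such
that $\bp_0\in E$, $\bp_n=\bb$, and $\bq_i,\bp_i$ lie in the same cell for each
$i$. Its cost is
\[
\varphi(\bp_0)+\sum_{i=1}^nD(\bp_{i-1},\bq_i)
+\sum_{i=1}^n\bigl(\psi(\bp_i)-\psi(\bq_i)\bigr).
\]
Let $\chi(\bb)$ be the infimum of the costs of the paths to $\bb$.

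We claim that every path to a point $\bb\in E$ costs at least $\varphi(\bb)$.
Since $\pi\bq_i=\pi\bp_i$, the ultrametric inequality and
Lemma~\ref{lem:partition}(iii) give an index $m$ with
\[
d(\bp_0,\bb)\leq\max_i d(\pi\bp_{i-1},\pi\bq_i)\leq d(\bp_{m-1},\bq_m).
\]
Therefore
\begin{equation}\label{eq:onejump}
\varphi(\bp_0)+D(\bp_{m-1},\bq_m)\geq\varphi(\bb).
\end{equation}
Put $\gamma_i:=d'(\bp_{i-1},\bq_i)$. The functions $d'(\bp_0,\cdot)$ and
$d'(\bb,\cdot)$ are constant on cells, so the triangle inequality yields
\[
d'(\bp_0,\bp_{m-1})\leq\sum_{i<m}\gamma_i,\qquad
d'(\bb,\bq_m)\leq\sum_{i>m}\gamma_i .
\]
Consequently,
\begin{align*}
\sum_{i=1}^n\bigl(\psi(\bp_i)-\psi(\bq_i)\bigr)
&=\bigl(\psi(\bp_{m-1})-\psi(\bp_0)\bigr)+\bigl(\psi(\bb)-\psi(\bq_m)\bigr)\\
&\qquad+\sum_{i\neq m}\bigl(\psi(\bp_{i-1})-\psi(\bq_i)\bigr)\\
&\geq-2\sum_{i\neq m}\gamma_i\geq-\sum_{i\neq m}D(\bp_{i-1},\bq_i).
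\end{align*}
Together with \eqref{eq:onejump}, this proves the claim. Constant paths now
show that $\chi=\varphi$ on $E$. In particular, $\chi(*)=0$.

Appending the pair $\bb',\bb'$ to a path to $\bb$ gives
$\chi(\bb')\leq\chi(\bb)+D(\bb,\bb')$ for all $\bb,\bb'\in M$. Hence $\chi$ is
finite and belongs to $\Lip(\rho)$. If $\bb$ and $\bb'$ lie in the same cell,
appending the pair $\bb,\bb'$ gives
$\chi(\bb')-\psi(\bb')\leq\chi(\bb)-\psi(\bb)$, and equality follows by
symmetry.
\end{proof}

\begin{proposition}\label{prop:auc}
For every $x\in Z_0$ there is a closed subspace $Y_x\subset Z$ of finite
codimension for which \eqref{eq:auc} holds.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:partition} to the support of $x$, and let $Y_x$ be the
common kernel of the continuous functionals $\one_P$, where $P\neq\{*\}$ is a
cell. Fix $y\in Y_x$, and put $\alpha:=\|x\|$ and $\beta:=\|y\|/8$.

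Let $\varphi\in\Lip(\rho_1)$ and $\psi\in\Lip(\rho_2)$, where
$\nu(\rho_1)\leq\alpha$ and $\nu(\rho_2)\leq\beta$, and take $\rho$ and $\chi$
from Lemma~\ref{lem:gluing}. Then $\nu(\rho)^2\leq\alpha^2+8\beta^2$. The
function $\chi-\psi$ vanishes at $*$, so it is a linear combination of the
$\one_P$, $P\neq\{*\}$. Hence
\[
\langle x,\varphi\rangle+\langle y,\psi\rangle=\langle x+y,\chi\rangle
\leq(\alpha^2+8\beta^2)^{1/2}\|x+y\| .
\]
The supremum of the left side is
$\alpha\|x\|+\beta\|y\|=\alpha^2+8\beta^2$. Thus
$\|x+y\|^2\geq\alpha^2+8\beta^2=\|x\|^2+\|y\|^2/8$.
\end{proof}

\section{Failure of Directional Fineness at Every Scale}

We next study arbitrary equivalent norms. We first find dyadic martingales on
their spheres. We then use the powers of $T$ to show that $\Delta$ takes values
arbitrarily close to $2$.

\subsection{Martingales and Stabilization}

For $k\geq1$ and $\bt\in T^k$, consider the averages
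\[
h^n_\bt:=2^{-nk}\sum_{\sigma\in\Sigma_n^k}\delta_{\bt\sigma}\in B_Z .
\]

\begin{lemma}\label{lem:h}
The limit $h_\bt:=\lim_nh^n_\bt$ exists in $Z$, and the following hold.
\begin{enumerate}
\item[\rm(i)] If $\bt'$ and $\bt''$ arise from $\bt$ by replacing one
coordinate $t_j$ with $t_j0$ and $t_j1$, respectively, then
$h_\bt=\frac12(h_{\bt'}+h_{\bt''})$.
\item[\rm(ii)] If $\bs,\bt\in T^k$ and $\varphi\in\Lip(\rho)$, then
$|\langle h_\bs-h_\bt,\varphi\rangle|\leq d_\rho(\bs,\bt)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\bs\succeq\bt\sigma$, then
$d_\rho(\bs,\bt\sigma)\leq\sum_j\rho(t_j\sigma_j)$. By \eqref{eq:CS}, replacing
each $\delta_{\bt\sigma}$ in $h^n_\bt$ with a convex combination of vectors
$\delta_\bs$, $\bs\succeq\bt\sigma$, therefore changes $h^n_\bt$ by at most
$k2^{-n/2}$ in norm. The vectors $h^l_\bt$, $l\geq n$, and
$\frac12(h^n_{\bt'}+h^n_{\bt''})$ arise in this way. This proves the
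convergence and (i). Assertion (ii) follows from
$d_\rho(\bs\sigma,\bt\sigma)\leq d_\rho(\bs,\bt)$.
\end{proof}

\begin{definition}
Let $m\geq0$. A family $(g_\bt)_{\bt\in T^m}$ in $Z$ is \emph{regular} if it is
a finite linear combination of families $\bt\mapsto h_{(\br,\bt)}$, where
$\br\in T^j$ is fixed and $j+m\geq1$.
\end{definition}

A regular family is bounded and has the averaging property of
Lemma~\ref{lem:h}(i) in each variable. In particular, $g_\bt$ is the mean of the
vectors $g_{\bt\sigma}$, $\sigma\in\Sigma_n^m$. By Lemma~\ref{lem:h}(ii) and
\eqref{eq:CS}, there is thus a constant $c_g$ such that, for all $\bt$ and $n$,
\begin{equation}\label{eq:tags}
\Bigl\|g_\bt-2^{-nm}\sum_{\sigma\in\Sigma_n^m}g_{\bs(\sigma)}\Bigr\|
\leq c_g2^{-n/2}
\qquad\text{whenever }\bs(\sigma)\succeq\bt\sigma\text{ for all }\sigma .
\end{equation}
The freedom in the choice of $\bs(\sigma)$ allows us to argue as in
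\cite{Haydon}.

\begin{lemma}\label{lem:stabilization}
Let $(g_\bt)_{\bt\in T^m}$ be regular, let $\Phi_i:Z\to\R$, $i\in\N$, be convex
Lipschitz functions, and let $\bt_0\in T^m$. Then there is $\bt^*\succeq\bt_0$
such that each function $\bt\mapsto\Phi_i(g_\bt)$ is constant on
$\{\bt:\bt\succeq\bt^*\}$.
\end{lemma}

\begin{proof}
Since increasing sequences have upper bounds, it suffices to treat one function
$\Phi$. The function $\mu(\bt):=\inf_{\bs\succeq\bt}\Phi(g_\bs)$ is bounded and
nondecreasing. Choose $\bt_{n+1}\succeq\bt_n$ with
\[
\mu(\bt_{n+1})\geq\sup_{\bs\succeq\bt_n}\mu(\bs)-2^{-n},
\]
and let $\bt^*$ be an upper bound of $(\bt_n)$. For $\bt\succeq\bt^*$ and every
$n$ we get $\mu(\bt^*)\leq\mu(\bt)\leq\mu(\bt^*)+2^{-n}$. So $\mu$ has a
constant value $c$ above $\bt^*$.

Fix $\bt\succeq\bt^*$. Then $\Phi(g_\bt)\geq c$. Given $n$, choose for each
$\sigma\in\Sigma_n^m$ a point $\bs(\sigma)\succeq\bt\sigma$ with
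$\Phi(g_{\bs(\sigma)})\leq c+2^{-n}$. If $\Phi$ is $L$-Lipschitz, convexity and
\eqref{eq:tags} give $\Phi(g_\bt)\leq c+2^{-n}+Lc_g2^{-n/2}$. Hence
$\Phi(g_\bt)=c$.
\end{proof}

\subsection{Wide Slices for Every Equivalent Norm}

The next result covers both examples at once. The separable summand will be
used to obtain rotundity.

\begin{theorem}\label{thm:wide}
Let $W$ be a separable Banach space, possibly $\{0\}$. Let $X$ be a linear
subspace of $Z\oplus_2W$ such that $\{w\in W:(z,w)\in X\}$ is dense in $W$ for
every $z\in Z$. Then every equivalent norm on $X$ satisfies
\[
\sup_{u\in S_X}\Delta(u)=2,
\]
where $S_X$ and $\Delta$ refer to that norm. Consequently, $X$ satisfies
\eqref{eq:W}.
\end{theorem}

\begin{proof}
The last assertion follows from the first by Lemma~\ref{lem:cones}. Let
$\tn{\cdot}$ be an equivalent norm on $X$. As $X$ is dense, this norm extends
to an equivalent norm on $V:=Z\oplus_2W$. Suppose that, for some
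$\theta\in(0,2)$, all its unit vectors $u\in X$ satisfy $\Delta(u)<\theta$. By
density and homogeneity, for each $u\in X$ there is $f_u\in V^*$ such that
\begin{equation}\label{eq:small}
x\in V,\quad\tn{x}=\tn{u},\quad f_u(x)\geq f_u(u)
\quad\Longrightarrow\quad\tn{u-x}\leq\theta\,\tn{u} .
\end{equation}
The quotient norm $|z|:=\inf_{w\in W}\tn{(z,w)}$ satisfies
$a\|z\|\leq|z|\leq b\|z\|$ on $Z$ for some $a,b>0$. Fix $\kappa\in\R$ and
$n\in\N$ with
\[
\theta<\kappa<2-2^{1-n}.
\]

\emph{Step 1: removing one variable.} Let $(g_\bt)_{\bt\in T^m}$ be regular,
with $m\geq1$, and suppose that $|g_\bt|\leq c$ for all $\bt\succeq\bt_0$,
where $c>0$. We claim that there are $r\in T$, $\sigma\in\Sigma_n$ and
$\bs_0\in T^{m-1}$ such that
\begin{equation}\label{eq:step}
|g_{(r,\bs)}-g_{(r\sigma,\bs)}|\leq\kappa c,\qquad\forall\bs\succeq\bs_0 .
\end{equation}

Apply Lemma~\ref{lem:stabilization} to the functions $z\mapsto\tn{(z,w_i)}$,
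where $(w_i)$ is dense in $W$. We obtain
$(r,\bs_1)\in T\times T^{m-1}$ above $\bt_0$ such that, for each $w_i$ and hence
for each $w\in W$,
\begin{equation}\label{eq:constant}
\tn{(g_\bt,w)}\ \text{ does not depend on }\ \bt\succeq(r,\bs_1).
\end{equation}
The $2^n$ families $g^\sigma_\bs:=g_{(r,\bs)}-g_{(r\sigma,\bs)}$,
$\sigma\in\Sigma_n$, are regular. Applying the lemma to each in turn, we find
$\bs_0\succeq\bs_1$ such that every function $\bs\mapsto|g^\sigma_\bs|$ is
constant above $\bs_0$.

Since $|g_{(r,\bs_0)}|\leq c<\kappa c/\theta$, the hypothesis on $X$ provides
$w\in W$ such that $u:=(g_{(r,\bs_0)},w)$ belongs to $X$ and
$\tn{u}\leq\kappa c/\theta$. The vector $u$ is the mean of the vectors
\[
x_\sigma:=(g_{(r\sigma,\bs_0)},w)\in V,\qquad\sigma\in\Sigma_n,
\]
and $\tn{x_\sigma}=\tn{u}$ by \eqref{eq:constant}. Choose $\sigma$ with
$f_u(x_\sigma)\geq f_u(u)$. By \eqref{eq:small},
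$|g^\sigma_{\bs_0}|\leq\tn{u-x_\sigma}\leq\kappa c$. The choice of $\bs_0$ now
gives \eqref{eq:step}.

\emph{Step 2: iteration.} Fix $k\geq1$. Start with $(h_\bt)_{\bt\in T^k}$ and
$c=b$, and apply Step~1 successively $k$ times, each time to the family of
differences just obtained. This produces $r_1,\ldots,r_k\in T$ and
$\sigma_1,\ldots,\sigma_k\in\Sigma_n$ such that the vector
\[
z_k:=\sum_{I\subset\{1,\ldots,k\}}(-1)^{|I|}h_{\bt^I},\qquad
t^I_j:=\begin{cases}r_j\sigma_j,&j\in I,\\ r_j,&j\notin I,\end{cases}
\]
satisfies $|z_k|\leq b\kappa^k$.

\emph{Step 3: a lower estimate.} Put $\xi_j(t):=-1$ if $t\succeq r_j\sigma_j$,
and $\xi_j(t):=1$ otherwise. Define $\varphi(\bt):=\prod_j\xi_j(t_j)$ on $T^k$
and $\varphi:=0$ on $M\setminus T^k$. If $\xi_j(s)\neq\xi_j(t)$, then
$s\wedge t\preceq r_j\sigma_j$. Hence $\varphi\in\Lip(2\cdot\one_{\dn A})$ with
$A:=\{r_1\sigma_1,\ldots,r_k\sigma_k\}$, and $\varphi$ has norm at most
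$2\sqrt k$ in $Z^*$.

For $l\geq n$, the mean of $\xi_j(t\tau)$ over $\tau\in\Sigma_l$ equals
$1-2^{1-n}$ if $t=r_j$, and $-1$ if $t=r_j\sigma_j$. Therefore
$\langle h_{\bt^I},\varphi\rangle=(-1)^{|I|}(1-2^{1-n})^{k-|I|}$. Summing over
$I$, we obtain
\[
(2-2^{1-n})^k=\langle z_k,\varphi\rangle\leq2\sqrt k\,\|z_k\|
\leq\frac{2b}{a}\sqrt k\,\kappa^k .
\]
Since $a$, $b$, $n$ and $\kappa$ do not depend on $k$, this is impossible for
large $k$.
\end{proof}

\subsection{The Two Examples}

We begin with the complete space.

\begin{theorem}\label{thm:banach}
The Banach space $Z$ is Kadec and satisfies
$\overline\delta_Z(t)\geq\sqrt{1+t^2/8}-1$ for all $t>0$. It has property
\eqref{eq:W} and admits no equivalent rotund norm.
\end{theorem}

\begin{proof}
The first assertion follows from Proposition~\ref{prop:auc} and
Lemma~\ref{lem:kadec}, and \eqref{eq:W} is Theorem~\ref{thm:wide} with
$W=\{0\}$. Given an equivalent norm, Lemma~\ref{lem:stabilization} yields
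$t\in T$ such that $h_{t0}$, $h_{t1}$ and their midpoint $h_t$ have the same
norm. The indicator function of $\{s\in T^1:s\succeq t0\}$ belongs to
$\Lip(\one_{\dn\{t0\}})$ and takes the values $1$ and $0$ at $h_{t0}$ and
$h_{t1}$, respectively. Thus $h_{t0}\neq h_{t1}$, and the norm is not rotund.
\end{proof}

In the proof of Theorem~\ref{thm:wide}, only the center $u$ had to belong to
$X$; the points $x_\sigma$ were allowed to lie in the completion. We can
therefore choose $X$ so that it contains no nonzero vector of $Z\times\{0\}$,
and this makes it rotund.

\begin{theorem}\label{thm:main}
There is an incomplete normed space $X$ with the following properties.
\begin{enumerate}
\item[\rm(i)] $X$ is uniformly rotund in every direction, and hence rotund.
\item[\rm(ii)] $X$ is Kadec, and $\overline\delta_X(t)\geq\sqrt{1+t^2/8}-1$ for
all $t>0$.
\item[\rm(iii)] $X$ is a Baire space, and $\dim\widehat X/X=\cc$.
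\item[\rm(iv)] Every equivalent norm on $X$ satisfies
$\sup_{u\in S_X}\Delta(u)=2$, and $X$ has property \eqref{eq:W}. In particular,
no equivalent norm is LUR, has property~$(G)$, or makes $\BP$ directionally
fine.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the classical construction of a proper nonmeager subspace. Split a Hamel
basis of $\ell_2$ into sets $\Lambda_1,\Lambda_2,\ldots$, each of cardinality
$\cc$. By Baire's theorem, one of the subspaces
$N:=\operatorname{span}(\Lambda_1\cup\dots\cup\Lambda_n)$ is nonmeager, and
hence dense. Since $\dim\ell_2/N=\cc=\dim Z$, there is a linear surjection
$P:\ell_2\to Z$ with kernel $N$. Set
\[
X:=\{(Pw,w):w\in\ell_2\}\subset Z\oplus_2\ell_2 .
\]
For each $z\in Z$, the section $\{w:(z,w)\in X\}=P^{-1}(z)$ is a translate of
$N$. Thus $\widehat X=Z\oplus_2\ell_2$, and (iv) follows from
Theorem~\ref{thm:wide} and \cite[Theorem~4.1]{GM}.

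A nonzero vector $v=(Pw,w)\in X$ has $w\neq0$. If $x,y\in S_X$ and
$x-y=\lambda v$, convexity of the squared norm of $Z$ and the parallelogram law
in $\ell_2$ give $\|x+y\|^2\leq4-\lambda^2\|w\|_2^2$. This proves (i).

For $x=(z,w)\in Z_0\times\ell_2$, Proposition~\ref{prop:auc} shows that
\eqref{eq:auc} holds on the subspace $Y_z\times w^\perp$ of $\widehat X$. Hence
(ii) follows from Lemma~\ref{lem:kadec}.

Finally, $Z\times\{0\}$ is an algebraic complement of $X$, so
$\dim\widehat X/X=\cc$. As $\ell_2$ is second countable, the Kuratowski--Ulam
theorem \cite[Theorem~15.1]{Oxtoby} says that a meager subset of
$Z\times\ell_2$ has meager sections over all $z$ outside a meager subset of
$Z$. No section of $X$ is meager. Hence $X$ is nonmeager in $\widehat X$, and
therefore in itself. For a normed space, this is equivalent to being Baire.
\end{proof}

\section{Spaces of Small Codimension in Their Completion}

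It remains to show that the codimension in Theorem~\ref{thm:main} cannot be
lowered. A change of norm has to be allowed here, even in codimension one. The
following elementary example illustrates the known need for completeness in the
Lin--Lin--Troyanski theorem.

\begin{example}
Let $\zeta$ be a discontinuous linear functional on $\ell_2$, and consider the
dense hyperplane
\[
X:=\{((s,t),w):s+t=\zeta(w)\}\subset\ell_\infty^2\oplus_2\ell_2 .
\]
It inherits the Kadec property from the ambient space. Suppose that $x\in S_X$
and $x\pm y\in B_X$. The parallelogram law shows that the $\ell_2$-component of
$y$ vanishes, so $y=((s,-s),0)$. For a suitable sign, adding $\pm y$ increases
the norm of the first component of $x$ by $|s|$. Thus $s=0$, and $X$ is rotund.

Now take $u=((a,0),w)\in S_X$ with $a=\zeta(w)>0$. It is the midpoint of the
unit vectors $((a,\pm a),w)$ of $\widehat X$. By density, $\Delta(u)\geq a$.
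Hence $u$ is not denting, and $\BP$ is not directionally fine.
\end{example}

We shall use the covering criterion of Moltó, Orihuela and Troyanski \cite{MOT}
and Raja \cite{Raja}; see \cite{OT} for a treatment in normed spaces.

\begin{theorem}[\cite{MOT,Raja}]\label{thm:MOT}
Let $X$ be a normed space. Suppose that, for each $\varepsilon>0$, one can write
$X=\bigcup_{n\in\N}X_n$ so that every $x\in X_n$ lies in an open half-space $H$
with $\diam(H\cap X_n)<\varepsilon$. Then $X$ has an equivalent LUR norm.
\end{theorem}

The codimension enters through the faces of the bidual ball $B:=B_{X^{**}}$. We
identify $\widehat X$ with the norm closure of $X$ in $X^{**}$ and put, for
$x\in S_X$,
\[
F_x:=\{a\in B:x=\lambda a+(1-\lambda)b\text{ for some }b\in B,\ \lambda\in(0,1)\}.
\]
Part (i) of the next lemma is the argument of Lin, Lin and Troyanski
\cite{LLT88}.

\begin{lemma}\label{lem:faces}
Let $X$ be a rotund Kadec normed space with $\dim\widehat X/X<\cc$, and let
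$x\in S_X$.
\begin{enumerate}
\item[\rm(i)] One has $F_x\subset\widehat X$, and the identity of $B$ is
weak$^*$-to-norm continuous at each point of $F_x$.
\item[\rm(ii)] The set $F_x$ is norm compact, and there is $m(x)\in\N$ such that
$x\in(a+m(x)B)/(m(x)+1)$ for every $a\in F_x$.
\item[\rm(iii)] For all $\eta>0$ and $m\in\N$, there is an open half-space $H$
of $X$ containing $x$ such that $F_y\subset F_x+\eta B$ whenever
$y\in H\cap S_X$ and $m(y)=m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A net in $B_X$ converging weakly to $x$ has norms tending to $1$, so it
converges in norm by the Kadec property. Thus $x$ has relatively weakly open
neighborhoods in $B_X$ of arbitrarily small diameter. By Goldstine's theorem
and weak$^*$ lower semicontinuity of the norm, the same holds in $(B,w^*)$. Now
let $x=\lambda a+(1-\lambda)b$ as above, and let $a_i\to a$ weak$^*$ in $B$.
Then $\lambda a_i+(1-\lambda)b\to x$ weak$^*$, hence in norm, and so $a_i\to a$
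in norm. Taking $a_i\in B_X$ shows that $a\in\widehat X$.

(ii) Let $D:=\{v\in X^{**}:x\pm v\in B\}$ and $V:=\bigcup_{t>0}tD$. The set $D$
is closed, bounded and absolutely convex, so $V$ is a Banach space under the
gauge of $D$. A point $a\in B$ lies in $F_x$ exactly when $x-t(a-x)\in B$ for
all small $t>0$. Hence $F_x=B\cap(x+V)$. By (i), $V\subset\widehat X$, and
rotundity gives $V\cap X=\{0\}$. Therefore $\dim V<\cc$. Infinite-dimensional
Banach spaces have dimension at least $\cc$ \cite{Lacey}, so $V$ is
finite-dimensional. Thus $F_x$ is compact, and $F_x-x\subset mD$ for some
$m=m(x)\in\N$. For $a\in F_x$, the point $b:=x-(a-x)/m$ lies in $B$, and
$x=(a+mb)/(m+1)$.

(iii) By (i), there is a relatively weak$^*$ open set $O\subset B$ with
$F_x\subset O\subset F_x+\eta B$. We may assume that $O\neq B$. Since $F_x$ is
weak$^*$ closed, the weak$^*$ compact set $B\setminus O$ is covered by finitely
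many weak$^*$ compact convex sets $K_1,\ldots,K_p\subset B\setminus F_x$. Let
$K$ be the convex hull of their union, and put $K':=(K+mB)/(m+1)$. This set is
weak$^*$ compact and convex. It does not contain $x$: otherwise $x$ would be a
convex combination of points of $B$ in which a point of some $K_j$ has positive
coefficient, and that point would belong to $F_x$.

Choose $f\in X^*$ with $f(x)>\sup_{K'}f$, and set
$H:=\{y\in X:f(y)>\sup_{K'}f\}$. Let $y\in H\cap S_X$ with $m(y)=m$, and let
$a\in F_y$. By (ii), $y\in(a+mB)/(m+1)$. Since $y\notin K'$, we get
$a\notin K$, and so $a\in O$.
\end{proof}

The half-space constructed in (iii) cuts from $B_X$ a slice lying close to a
compact set. This places us in the setting of the renorming theorems for
quasi-denting points \cite{Troyanski94,GOOT}. Since completeness is the matter
at issue, we verify the hypothesis of Theorem~\ref{thm:MOT} directly.

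\begin{theorem}\label{thm:positive}
Let $X$ be a rotund Kadec normed space with $\dim\widehat X/X<\cc$. Then $X$
has an equivalent LUR norm. For this norm, $\BP$ is directionally fine.
\end{theorem}

\begin{proof}
We first decompose the sphere, starting from Stone's construction. Fix
$\varepsilon>0$, well-order $S_X=\{x_i:i\in I\}$, and put
\[
U_{n,i}:=\bigl\{x\in S_X:\|x-x_i\|\leq\tfrac\varepsilon2-\tfrac1n,\
\|x-x_j\|\geq\tfrac\varepsilon2\ \forall j<i\bigr\}.
\]
These sets cover $S_X$ and have diameter at most $\varepsilon$. Moreover,
$\operatorname{dist}(U_{n,i},U_{n,j})\geq1/n$ for $i\neq j$. For
$x\in U_{n,i}$, let
\[
J_n(x):=\{j\in I:\operatorname{dist}(F_x,U_{n,j})=0\}.
\]
Since $F_x$ is compact, only finitely many $j$ satisfy
$\operatorname{dist}(F_x,U_{n,j})<1/(3n)$. Hence $J_n(x)$ is a finite set
containing $i$, and there is $\eta>0$ such that
$\operatorname{dist}(F_x,U_{n,j})>\eta$ for all $j\notin J_n(x)$.

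For $n,m,p,q\in\N$, let $S(n,m,p,q)$ consist of those
$x\in\bigcup_iU_{n,i}$ for which $m(x)=m$, $|J_n(x)|=p$, and the index $i$ with
$x\in U_{n,i}$ is the $q$th element of $J_n(x)$. These countably many sets
cover $S_X$. Given $x\in S(n,m,p,q)$, take $\eta$ as above and $H$ from
Lemma~\ref{lem:faces}(iii). If $y\in H\cap S(n,m,p,q)$, then
$F_y\subset F_x+\eta B$, so $J_n(y)\subset J_n(x)$. Both sets have $p$
elements, hence they coincide, and so do their $q$th elements. Thus $x$ and $y$
lie in the same $U_{n,i}$, and
\[
\diam\bigl(H\cap S(n,m,p,q)\bigr)\leq\varepsilon .
\]

We now pass to the whole space. Given $x\neq0$, put $u:=x/\|x\|$ and choose an
integer $R\geq\|x\|$. The decomposition for $\varepsilon/R$ provides one of its
sets $S\ni u$, a functional $f\in S_{X^*}$ and an integer $l\geq R/\varepsilon$
with
\[
\diam\{y\in S:f(y)>f(u)-3/l\}\leq\varepsilon/R .
\]
Choose a rational $r\in(0,R]$ with $\|x/r-u\|<1/l$. Group the nonzero vectors
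according to the data $(R,S,l,r)$, and let $\{0\}$ be one further group. There
are countably many groups. If $x'$ is in the group of $x$ and
$f(x')>f(x)-r/l$, then $u':=x'/\|x'\|$ lies in $S$ and $f(u')>f(u)-3/l$.
Therefore $\|x'-x\|\leq r(2/l+\varepsilon/R)\leq3\varepsilon$. As $\varepsilon$
is arbitrary, Theorem~\ref{thm:MOT} applies. The last assertion follows from
\cite[Theorem~4.1 and Remark~4.2]{GM}.
\end{proof}

\section{Conclusions}

The criterion ``rotund and Kadec'' for directional fineness of the
Bishop--Phelps family depends on completeness in a way that renorming cannot
remove. It remains sufficient, up to an equivalent norm, when the codimension
of the space in its completion is smaller than $\cc$. At codimension $\cc$ it
can fail for every equivalent norm and at every scale, even in a Baire space
which is asymptotically uniformly convex and uniformly rotund in every
direction. The same threshold governs Troyanski's renorming theorem. In Banach
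spaces, asymptotic uniform convexity of power type~$2$ does not replace
rotundity at any scale. In these examples, finite approximation of all locally
compact cones requires a different family, such as the axial cones of
\cite[Section~5]{GM}.

Two questions are left unanswered. The direction in \eqref{eq:W} may depend on
the scale, and we do not know whether a Kadec space can have a $\Delta$-point in
every equivalent norm. We also do not know whether every normed space without
an equivalent LUR norm must fail directional fineness at one fixed scale for
all its equivalent norms.

\end{document}
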